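\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ch}{\mathsf{T}}

\begin{document}

\title{\bf Exact Minimax Risk of Subsampled Calibration with Gaussian Errors: A Chebyshev Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lv, Wang and Yu calibrate an imperfect computer model from $r$ of $n$ physical observations, selected according to their residuals, with asymptotic mean squared error of order $1/r$. We determine how far this can be improved when the errors are Gaussian with known variance $\sigma^2$, the design is fixed and quasi-uniform in $[0,1]^d$, and $r=n^\alpha$ with $0<\alpha<1$. Any estimator and any sequential selection rule are allowed, provided that a discarded response affects the result only through the decisions to discard it. For a true process of H\"older smoothness $\nu$, the local minimax risk is asymptotically
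\[
\frac{K^2\sigma^2A^2}{2r\log(n/r)},
\]
where $A$ is the mean length of the influence vector and $K$ is the largest odd integer not exceeding $\max\{1,\alpha d/(2\nu)\}$. The constant thus jumps through $1,9,25,\ldots$ as the process becomes rougher. It is attained by a two-step algorithm that retains residuals near the rescaled extrema of the $K$th Chebyshev polynomial. We also prove that one procedure can be asymptotically minimax at both $\nu$ and $\nu'<\nu$ if and only if $(K+1)\nu+\nu'>\alpha d/2$.
\end{abstract}

\section{Introduction}

Calibration chooses the parameters of a computer model so that its output agrees with physical observations \citep{KO}. The model is rarely exact, so the target is commonly defined as the parameter that brings it closest to the unknown true process \citep{TW,WSL}. For massive data, \citet{LWY} proposed to approximate the ordinary least squares (OLS) estimator by inverse probability weighted least squares (IPWLS) on a Poisson subsample of expected size $r$. Their optimal probabilities are proportional to the absolute residual times the length of an influence vector. The resulting asymptotic mean squared error (AMSE) has order $1/r$.

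These probabilities are optimal for one given estimator, as are those of \citet{WZM} and \citet{YWAZ}. Other work improves the estimator. \citet{WK} show that, in a correctly specified parametric model with given probabilities, the sampled conditional likelihood is best within a class of estimating equations. \citet{FLLQ} reduce the variance by empirical likelihood weighting. Most recently, \citet{WX} bring a two-step method within a relative error of order $r^{-2/3}$ of the oracle weighted variance. None of these results bounds the risk over all selection rules and all estimators for an imperfect model.

There is reason to expect a gain in order. Retaining large residuals is the principle of data censoring \citep{BKG}, and selecting Gaussian extremes is known to yield logarithmic gains \citep{WYS,HS}. Calibration adds a difficulty, because a residual contains the model discrepancy as well as the noise. An excess of large positive residuals may come from a positive mean, which changes the calibration parameter. It may also come from skewed fluctuations of the discrepancy between neighboring inputs, which do not. The extremes cannot distinguish the two.

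We find the exact cost of this confounding. The results assume Gaussian errors with known variance, a fixed quasi-uniform design, and $r=n^\alpha$. They concern procedures that learn about a response only by retaining or discarding it.
\begin{itemize}
\item We prove a local minimax lower bound for all such procedures, however many passes they make. Its order is $1/\{r\log(n/r)\}$, and its constant is a step function of the H\"older smoothness of the true process.
\item We construct a two-step algorithm that attains the bound, including the constant. Its risk is of smaller order than the AMSE of optimal IPWLS. For a rough process, most of its subsample lies away from the extremes.
\item We characterize the pairs of smoothness levels at which a single procedure can attain both constants.
\end{itemize}
The logarithm is the expected part of the answer. To our knowledge, the step function, the subsample that attains it, and the adaptation criterion are new.

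Several tools are borrowed. Moment-matching priors and Hermite estimators of polynomials are used by \citet{LNS} and \citet{CL}, and \citet{WBCL} use such priors to hide a rough mean function at fixed design points. Chebyshev points occur in optimal designs for a polynomial slope \citep{MS}; here they are values of the residual, and their number is set by the smoothness. Our bias correction is in the spirit of \citet{RLTV}. The lower bound uses the van Trees inequality \citep{GL} with conditional scores, as \citet{BHO} do under communication constraints.

Section \ref{sec:pre} recalls OLS and IPWLS calibration. Section \ref{sec:low} defines the procedures and states the lower bound. Section \ref{sec:alg} gives the algorithm and the adaptation result. Sections \ref{sec:ex} and \ref{sec:dis} contain examples and a discussion. The proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

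The physical observations are
\begin{equation}
y_i=\zeta(x_i)+e_i,\qquad i=1,\ldots,n,
\end{equation}
where the $x_i\in\Omega=[0,1]^d$ are fixed and the true process $\zeta$ is unknown. The computer model is $y^s(x,\theta)$, with $\theta\in\Theta\subset\mathbb R^q$. Like \citet{LWY}, we disregard the error of a surrogate, and so we treat $y^s$ as known. The symbol $\nabla$ denotes differentiation in $\theta$, and $\|\cdot\|$ is the Euclidean norm. The full-data OLS estimator is
\[
\hat\theta=\operatorname*{arg\,min}_{\theta\in\Theta}\frac1n\sum_{i=1}^n[y_i-y^s(x_i,\theta)]^2 .
\]

We work near a reference process $\zeta_0$, which need not belong to the computer model. Let $F$ be the limiting distribution of the design. Let $\theta^*$ minimize
\begin{equation}\label{crit}
\int_\Omega[\zeta_0(x)-y^s(x,\theta)]^2dF(x),
\end{equation}
and let $J$ be the Hessian of \eqref{crit} at $\theta^*$. The influence vector and its mean length are
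\[
a(x)=2J^{-1}\nabla y^s(x,\theta^*),\qquad A=\int_\Omega\|a(x)\|\,dF(x).
\]

In this notation, the smallest AMSE of IPWLS about $\hat\theta$, given by the mV-optimal probabilities of \citet{LWY}, has leading term
\begin{equation}\label{ipw}
\frac1r\left\{\int_\Omega\|a(x)\|\;\E\bigl|\zeta_0(x)-y^s(x,\theta^*)+e_1\bigr|\,dF(x)\right\}^2 .
\end{equation}
For $N(0,\sigma^2)$ errors, this is at least $2\sigma^2A^2/(\pi r)$.

\section{The Limit of Calibration via Subsampling}\label{sec:low}

\subsection{Subsampling Procedures}

A \emph{subsampling procedure} maintains a record, which initially holds a random seed independent of the data. At each step it uses the record to choose an index $i$ that has not been retained and a function $\pi:\mathbb R\to[0,1]$. A fresh coin with success probability $\pi(y_i)$ is tossed. On success, $(i,y_i)$ is \emph{retained} in the record. On failure, the record notes only that $i$ was discarded at this step. The number of steps is bounded for each $n$. The estimator $\check\theta$ is any function of the final record $\cF$. All these choices are assumed measurable.

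Let $\delta_i$ indicate that observation $i$ is eventually retained. The procedure has \emph{budget $r$} on a class of processes if $\E_\zeta\sum_i\delta_i\le r$ for every $\zeta$ in the class.

The two-step algorithm of \citet{LWY} has this form. The definition also permits many stages, repeated visits to an observation, and estimators that exploit the pattern of discards. It excludes running sums over unretained responses, which amount to a full-data computation. It describes, for example, detectors that transmit only selected readings.

\subsection{Asymptotic Lower Bound}

For $\nu>0$, let $C^\nu$ be the H\"older space on $\Omega$. Its norm bounds all derivatives of order less than $\nu$, including order zero, and the H\"older constants of exponent $\nu+1-\lceil\nu\rceil$ of the highest of them. Define
\[
\cZ_n(\nu)=\{\zeta:\|\zeta-\zeta_0\|_{C^\nu}\le\epsilon_n\}.
\]
We make the following assumptions.
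\begin{enumerate}[(H.1)]
\item The $e_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$ known.
\item For constants $c_1,c_2>0$, the design points are at least $c_1n^{-1/d}$ apart, and every point of $\Omega$ is within $c_2n^{-1/d}$ of one of them. Their empirical distribution converges weakly to $F$.
\item $\Theta$ is compact and convex. The model $y^s$ and its derivatives in $\theta$ up to order three are continuous on $\Omega\times\Theta$.
\item $\zeta_0\in C^\nu$. The minimizer $\theta^*$ of \eqref{crit} is unique and interior, $J$ is positive definite, and $A>0$.
\item $r=n^\alpha$ for a fixed $\alpha\in(0,1)$. Also, $\epsilon_n\to0$ and $\epsilon_n^2\log n\to\infty$.
\end{enumerate}
Assumption (H.1) is stronger than the moment condition of \citet{LWY}, although their simulations use Gaussian errors. A regular grid satisfies (H.2). Assumptions (H.3) and (H.4) are regularity conditions for least squares. The slowly shrinking radius in (H.5) localizes the constant at $\zeta_0$.

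Put $\ell=\sqrt{2\log(n/r)}$, and define the normalized risk
\[
\cR_n(\check\theta,\nu)=r\ell^2\sup_{\zeta\in\cZ_n(\nu)}\E_\zeta\|\check\theta-\hat\theta\|^2 .
\]
Let $K(\nu)$ be the largest odd integer not exceeding $\max\{1,\alpha d/(2\nu)\}$.

\begin{thm}\label{th:low}
Under (H.1)--(H.5), every sequence of subsampling procedures with budget $r$ on $\cZ_n(\nu)$ satisfies
\[
\liminf_{n\to\infty}\cR_n(\check\theta,\nu)\ge K(\nu)^2\sigma^2A^2 .
\]
This holds even if the procedures know $\zeta_0$.
\end{thm}

The constant arises as follows. H\"older smoothness leaves each value $\zeta(x_i)$ free within an interval of length about $n^{-\nu/d}$. The $j$th moment of these free values can be of size $n^{-j\nu/d}$, which matters at accuracy $r^{-1/2}$ when $j\le\alpha d/(2\nu)$. Varying the moments produces scores that are polynomials in the residual. Almost all of a subsample of size $r$ must have standardized residuals in about $[-\ell,\ell]$. The least informative score is therefore the polynomial with slope one at zero and the smallest maximum on this interval. It is a rescaled Chebyshev polynomial, and its maximum is $\ell/K(\nu)$.

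\begin{remark}\label{rem}
Some smoothness is needed for any gain in order. Replace $\cZ_n(\nu)$ by all continuous functions within a fixed uniform distance $\epsilon$ of $\zeta_0$. The same proof then shows that the maximal mean squared error is at least $\{1-o(1)\}\epsilon^2A^2/(2r)$.
\end{remark}

\section{Attaining the Lower Bound}\label{sec:alg}

From now on we divide the responses and the computer model by $\sigma$, so that the errors are standard normal. The theorems are still stated in the original units.

\subsection{Two-step Algorithm}

Let $\varphi$ be the density of $e\sim N(0,1)$. Define the Hermite polynomials by $\exp(uy-u^2/2)=\sum_j u^j\He_j(y)/j!$. For a polynomial $D(u)$ in several variables, let $\widehat D(v)$ be obtained by replacing each monomial $\prod_i u_i^{j_i}$ by $\prod_i\He_{j_i}(v_i)$. If $v\sim N(u,I)$, then $\widehat D(v)$ is unbiased for $D(u)$.

\paragraph{Tuning constants.} Put $K=K(\nu)$ and
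\[
\alpha_0=\frac{\alpha}{1+\alpha},\qquad \gamma=\frac{\alpha_0\min(\nu,1)}{5d},\qquad L=\max\{K+2,\lceil1/\gamma\rceil\}.
\]
Since $(K+2)\nu>\alpha d/2$, we can choose $\beta$ with
\begin{equation}\label{beta}
0<\beta<\min\{\gamma,(1-\alpha)/2\},\qquad (1-\beta)(K+2)\nu>\alpha d/2 .
\end{equation}
Set $r_0=n^{\alpha_0}$, $r_1=r(1-4/\log n)$, $p=r/(n\log n)$ and $k=n^\beta$. Partition $\Omega$ into equal dyadic \emph{coarse cubes} with volume of order $r_0^{-1/2}$. Refine these into equal dyadic \emph{fine cubes} with volume of order $k/n$. For a fine cube $Q$, let $\Pi_Q$ be the least squares projection, at the design points in $Q$, onto polynomials of total degree less than $\nu$.

\paragraph{The residual windows.} For $l=0,\ldots,(K-1)/2$, put
\[
z_l=\cos(l\pi/K),\qquad I_l=[\ell z_l-2,\ \ell z_l-1].
\]
Choose weights $\omega_l$ to solve
\begin{equation}\label{system}
\sum_l\omega_l\,\E[\He_j(e)\mid e\in I_l]=1\{j=1\},\qquad j=1,3,\ldots,K,
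\end{equation}
and define
\[
\chi(v)=\sum_l\omega_l\frac{1\{v\in I_l\}-1\{-v\in I_l\}}{2\Prb(e\in I_l)},\qquad \|\chi\|_1=\E|\chi(e)| .
\]
As an estimator of a small $u$, the statistic $\chi(u+e)$ has approximate bias
\[
R(u)=\sum_{j=K+2}^L\frac{\E[\chi(e)\He_j(e)]}{j!}\,u^j .
\]
We estimate most of this bias from a few completely retained fine cubes.

\begin{alg}[Chebyshev subsampling]\label{alg}\

\noindent\textbf{Step 1.} Retain each observation independently with probability $r_0/n$, obtaining a pilot set $S_0$. Let $\tilde\theta_0$ minimize $r_0^{-1}\sum_{i\in S_0}[y_i-y^s(x_i,\theta)]^2$, and let $\tilde J_0$ be the Hessian of this loss at $\tilde\theta_0$. On each coarse cube, let $\tilde\zeta$ be the mean of the pilot responses. Put
\[
a_i=2\tilde J_0^{-1}\nabla y^s(x_i,\tilde\theta_0),\qquad A_n=\frac1n\sum_{i=1}^n\|a_i\|,\qquad v_i=y_i-\tilde\zeta(x_i).
\]
Let $\cA$ consist of the indices in fine cubes that contain no pilot point.

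\smallskip\noindent\textbf{Step 2.} Make the following two independent selections in one scan.
\begin{enumerate}[(a)]
\item Select each $i\in\cA$ independently with probability
\[
\pi_i=r_1\frac{\|a_i\|}{nA_n}\,\frac{|\chi(v_i)|}{\|\chi\|_1},
\qquad\text{and set}\qquad
U_1=\frac1n\sum_{i\text{ selected}}\frac{a_i\chi(v_i)}{\pi_i}.
\]
\item Select each fine cube in $\cA$ independently with probability $p$, and retain all its observations. Set
\[
U_2=\frac1{np}\sum_{Q\text{ selected}}\widehat{D}_Q(v),\qquad
D_Q(u)=\sum_{i\in Q}a_i\bigl[R(u_i)-R\bigl(u_i-(\Pi_Qu)_i\bigr)\bigr].
\]
\end{enumerate}

\noindent\textbf{Estimation.} Let $\breve\theta$ be the projection onto $\Theta$ of
\[
\tilde\theta_0+\frac1n\sum_{i=1}^na_i[\tilde\zeta(x_i)-y^s(x_i,\tilde\theta_0)]+U_1-U_2 .
\]
Probabilities are truncated at one. If a quantity is undefined, return a fixed point of $\Theta$.
\end{alg}

\subsection{Asymptotic Properties}

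Call a sequence of procedures \emph{asymptotically minimax at $\nu$} if it has budget $r$ on $\cZ_n(\nu)$ for all large $n$ and its normalized risk tends to $K(\nu)^2\sigma^2A^2$.

\begin{thm}\label{th:up}
Under (H.1)--(H.5), Algorithm \ref{alg} is asymptotically minimax at $\nu$. Consequently,
\[
\inf_{\check\theta}\sup_{\zeta\in\cZ_n(\nu)}\E_\zeta\|\check\theta-\hat\theta\|^2=\{1+o(1)\}\frac{K(\nu)^2\sigma^2A^2}{2r\log(n/r)},
\]
where the infimum is over subsampling procedures with budget $r$ on $\cZ_n(\nu)$.
\end{thm}

The algorithm uses neither $\zeta_0$ nor $\epsilon_n$. Like two-step IPWLS, it needs the computer model and its gradient at $\tilde\theta_0$ at each design point. Compared with \eqref{ipw}, its risk is asymptotically smaller by a factor of at least $4\log(n/r)/(\pi K^2)$.

\subsection{Unknown Smoothness}

The algorithm depends on $\nu$. Understating the smoothness is safe, but it may increase the constant. The next result says when this loss can be avoided.

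\begin{thm}\label{th:ad}
Assume (H.1)--(H.5), and let $0<\nu'<\nu$.
\begin{enumerate}[(i)]
\item If $\{K(\nu)+1\}\nu+\nu'>\alpha d/2$, there is a three-step procedure that is asymptotically minimax at both $\nu$ and $\nu'$.
\item If $\{K(\nu)+1\}\nu+\nu'\le\alpha d/2$, every sequence of procedures that is asymptotically minimax at $\nu$ satisfies $\cR_n(\check\theta,\nu')\to\infty$.
\end{enumerate}
\end{thm}

The remaining bias of Algorithm \ref{alg} is governed by the $(K+2)$th moment of the fine-scale fluctuations of $\zeta$. This moment is at most the even moment of order $K+1$ times the largest fluctuation. The even moment can be tested with a vanishing share of the budget. It is at most about $n^{-(K+1)\nu/d}$ on the smoother class, and the largest fluctuation is at most about $n^{-\nu'/d}$ on the rougher one. The criterion compares their product with $r^{-1/2}$.

\section{Examples}\label{sec:ex}

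The following values come from the formulas above; no simulation is involved.

\begin{example}
Let $d=10$ and let the true process be Lipschitz, so that $\nu=1$. For $\alpha<0.6$ we have $K=1$, and the algorithm retains standardized residuals near $\pm\ell$. For $0.6\le\alpha<1$ we have $K=3$, and the normalized minimax risk is nine times larger. In this case $(\ell\omega_0,\ell\omega_1)\to(-1/3,8/3)$. Only one ninth of the subsample lies near $\pm\ell$, and eight ninths lie near $\pm\ell/2$.
\end{example}

\begin{example}
Keep $d=10$ and $\nu=1$, and let $r=\sqrt n$. For $1/2<\nu'\le5/6$, one procedure attains the normalized risks $\sigma^2A^2$ at $\nu$ and $9\sigma^2A^2$ at $\nu'$. For $\nu'=1/2$ the optimal value is $25\sigma^2A^2$, but every procedure that is optimal at $\nu$ has a divergent normalized risk there.
\end{example}

\section{Discussion}\label{sec:dis}

Under (H.1)--(H.5), the AMSE of \citet{LWY} can be improved by a factor of order $\log(n/r)$, and no subsampling procedure can do better than the constant in Theorem \ref{th:up}. The roughness of the true process determines both that constant and the residuals that the optimal algorithm retains.

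The lower bound persists in any larger family of error distributions that contains the Gaussian one. The algorithm, however, relies on Gaussian tails and a known variance, whereas IPWLS needs only moment conditions. The limits may also be approached slowly, since $\ell$ grows like $\sqrt{\log n}$, and we make no claim about moderate sample sizes. Unknown error distributions, random designs and inaccurate surrogates are not treated here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Technical Proofs}

Throughout, $\sigma=1$ and $n$ is large. Constants and remainder terms are uniform over the processes considered. A random vector is \emph{negligible} if its mean squared norm is $o\{1/(r\ell^2)\}$.

\subsection{Auxiliary Results}

For $z\in\mathbb R^n$, put
\[
M_z(\theta)=\frac1n\sum_{i=1}^n[y^s(x_i,\theta)^2-2z_iy^s(x_i,\theta)].
\]
Thus $\hat\theta$ minimizes $M_y$. Write $M_\zeta$ when $z_i=\zeta(x_i)$, and let $\theta_\zeta$ be its minimizer. Let $\|\cdot\|_*$ denote the norm of $C^2(\Theta)$.

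\begin{lem}\label{l:pert}
Suppose that $\sup|\zeta-\zeta_0|\le\epsilon_n$ and $\|M-M_\zeta\|_*\le\Delta\to0$. Let $\theta_M$ minimize $M$. Then $\theta_M$ and $\theta_\zeta$ tend to $\theta^*$, the two Hessians below tend to $J$, $\|\theta_M-\theta_\zeta\|=O(\Delta)$, and
\begin{align}
\theta_M&=\theta_\zeta-[\nabla^2M_\zeta(\theta_\zeta)]^{-1}\nabla M(\theta_\zeta)+O(\Delta^2),\label{n1}\\
\theta_\zeta&=\theta_M-[\nabla^2M(\theta_M)]^{-1}\nabla M_\zeta(\theta_M)+O(\Delta^2).\label{n2}
\end{align}
\end{lem}

\begin{proof}
By weak convergence of the design and equicontinuity, $M$ and $M_\zeta$ converge in $\|\cdot\|_*$ to \eqref{crit} minus a constant. By (H.4), both minimizers tend to $\theta^*$ and are stationary points, and both Hessians tend to $J$ on the segment joining them. Since $\nabla M(\theta_\zeta)=O(\Delta)$, the segment has length $O(\Delta)$. The third derivatives of $M_\zeta$ are bounded, so all values of the two Hessians on the segment differ by $O(\Delta)$. Integrating each Hessian along the segment gives the expansions.
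\end{proof}

If the differences $z_i-z_i'$ are independent, centered and uniformly sub-Gaussian, then
\begin{equation}\label{conc}
\|M_z-M_{z'}\|_*\le C\sqrt{\log n/n}\quad\text{with probability }1-O(n^{-2}).
\end{equation}
To see this, apply the sub-Gaussian tail bound on an $n^{-2}$-net of $\Theta$. Between net points, use (H.3) and $\max_i|z_i-z_i'|\le C\sqrt{\log n}$. Since $\Theta$ is bounded, it follows that $\hat\theta-\theta_\zeta$ is negligible.

The next lemma bounds the information in the record, including that carried by discards.

\begin{lem}\label{l:info}
Let the $y_i$ be independent with densities $p_i$. For any subsampling procedure, they are conditionally independent given $\cF$. If $S_i=S_i(y_i)$ has mean zero and finite variance, and $\bar S_i=\E[S_i\mid\cF]$, then
\begin{equation}\label{info}
\E\bar S_i^2\le\E[\delta_iS_i^2]+\E S_i^2\cdot\E\delta_i .
\end{equation}
\end{lem}

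\begin{proof}
Fix the seed. The probability of the recorded decisions, given responses that agree with the record, is $\prod_iw_i(y_i)$. Here $w_i$ is the product of the factors $\pi$ and $1-\pi$ from the visits to $i$, and it is determined by the record. The unretained responses therefore have conditional joint density proportional to $\prod w_ip_i$. This proves conditional independence.

Now fix $i$. Consider the run in which every visit to $i$ is forced to end in a discard, with the same seed, other responses and other coins. Let $w$ be the product of the functions $1-\pi$ over those visits, and put $Z=\int wp_i$. The forced run is independent of $y_i$. Given it and $y_i$, the actual run has $\delta_i=0$ with probability $w(y_i)$. In that case the two runs coincide and $\bar S_i=Z^{-1}\int S_iwp_i$. Hence
\[
\E\delta_i=\E(1-Z),\qquad \E[(1-\delta_i)\bar S_i^2]=\E\Bigl[Z^{-1}\Bigl(\int S_iwp_i\Bigr)^2\,;\,Z>0\Bigr].
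\]
Since $0\le w\le1$, its variance under $p_i$ is at most $Z(1-Z)$. As $S_i$ is centered, the Cauchy--Schwarz inequality gives $(\int S_iwp_i)^2\le\E S_i^2\cdot Z(1-Z)$. This yields the second term of \eqref{info}. On $\{\delta_i=1\}$ we have $\bar S_i=S_i$, which yields the first.
\end{proof}

Conditional independence has two consequences. First, $\E\bar S_i\bar S_j=\E S_iS_j=0$ for $i\ne j$. Second, if each $p_i$ is changed to a density $(1+g_i)p_i$, the likelihood ratio of the record is
\begin{equation}\label{lr}
\prod_i\bigl(1+\E[g_i(y_i)\mid\cF]\bigr).
\end{equation}

Put $T=\ell+1$. For a fixed odd polynomial $P(z)=\sum_{j\le m}P_jz^j$ with $P_1=1$, define $\mu_j(P)=j!\,P_jT^{1-j}$. In particular, $\mu_0(P)=0$ and $\mu_1(P)=1$.

\begin{lem}\label{l:score}
Let $c>0$. Let $G$ be a probability measure and $\Gamma$ a signed measure, both on $[-n^{-c},n^{-c}]$. Suppose that
\[
\int\xi^jd\Gamma=\mu_j(P)+O(n^{-c})\quad(0\le j\le m),\qquad\int|\xi|^{m+1}d|\Gamma|=O(n^{-c}).
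\]
Let $S=(\varphi*\Gamma)/(\varphi*G)$, and let $Y$ have density $\varphi*G$. Then
\begin{equation}\label{score}
\begin{gathered}
\sup_{|y|\le T}|S(y)-TP(y/T)|=o(T),\qquad \E S(Y)^2=O(1),\\
\E[S(Y)^2\,;\,|Y|>T]=o(r/n).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Taylor's theorem for $\varphi(y-\xi)/\varphi(y)=\exp(\xi y-\xi^2/2)$ gives
\[
\frac{\varphi*\Gamma}{\varphi}(y)=\sum_{j\le m}P_jT^{1-j}\He_j(y)+O\bigl\{n^{-c}(1+|y|)^{m+1}\exp(n^{-c}|y|)\bigr\}.
\]
Also, $|\log\{(\varphi*G)(y)/\varphi(y)\}|\le n^{-c}(1+|y|)$. For $|y|\le T$ we have $\He_j(y)=y^j+O(T^{j-2})$, which proves the first assertion. For all $y$,
\[
S(y)^2(\varphi*G)(y)\le C(1+|y|)^{2m+2}\exp(3n^{-c}|y|)\varphi(y).
\]
The integral of the right side is bounded. Over $|y|>T$, it is at most
\[
CT^{2m+2}\exp(-T^2/2)\le CT^{2m+2}\exp(-\ell)\,r/n=o(r/n).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

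Let $K=K(\nu)$, and let $\Ch_K$ be the Chebyshev polynomial defined by $\Ch_K(\cos t)=\cos Kt$. Since $K$ is odd, $\Ch_K$ is odd and $|\Ch_K'(0)|=K$. Take $P=\Ch_K/\Ch_K'(0)$.

\paragraph{The prior.} Choose smooth functions $b_n:\Omega\to\mathbb R^q$ with $\|b_n(x)\|\le1$, with $a^Tb_n\to\|a\|$ uniformly, and with $\|b_n\|_{C^\nu}\le\log n$. They are obtained by smoothing $a/(\|a\|+\eta)$ and letting $\eta\to0$ slowly enough. Put
\[
H_n=(\epsilon_nT)^{1/2}\to\infty,\qquad t_n=\frac{H_n}{T\sqrt r}.
\]
Let $\tau/t_n$ have a fixed smooth density, supported in the unit ball, with finite Fisher information. Given $\tau$, let the values $\xi_i=\zeta(x_i)-\zeta_0(x_i)$ be independent, and give $\xi_i$ the law $G_t$ with $t=\tau^Tb_n(x_i)$. The law $G_t$ has mean $t$ and is defined in two cases.

If $\nu>\alpha d/2$, then $K=1$, and we let $G_t$ be the point mass at $t$. The process $\zeta=\zeta_0+\tau^Tb_n$ belongs to $\cZ_n(\nu)$. The score of $\varphi*G_t$ is $y-t$, which satisfies \eqref{score} with $P(z)=z$.

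Otherwise $K\nu\le\alpha d/2$. Put $h=c_3\epsilon_nn^{-\nu/d}$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$, supported in the ball of radius $c_1/3$. For a small enough constant $c_3$,
\begin{equation}\label{bump}
\zeta(x)=\zeta_0(x)+\sum_i\xi_i\,\psi\bigl(n^{1/d}(x-x_i)\bigr)
\end{equation}
belongs to $\cZ_n(\nu)$ whenever $\max_i|\xi_i|\le h$, because the bumps have separated supports. For $0\le j\le m$, let $q_{j,m}$ be the polynomial of degree at most $m$ satisfying
\[
\frac12\int_{-1}^1z^lq_{j,m}(z)\,dz=1\{l=j\},\qquad 0\le l\le m.
\]
Let $G$ be uniform on $[-h,h]$, and define
\[
\rho(\xi)=\sum_{j=0}^K\mu_j(P)h^{-j}q_{j,K}(\xi/h),\qquad G_t=(1+t\rho)G .
\]
Then $\int\xi^j\rho\,dG=\mu_j(P)$ for $j\le K$. Since $hT\to0$, we have $\sup|\rho|\le CT(hT)^{-K}$. Therefore
\[
t_n\sup|\rho|\le CH_n(\epsilon_nT)^{-K}n^{K\nu/d-\alpha/2}\to0,\qquad\int|\xi|^{K+1}|\rho|\,dG\le Ch .
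\]
Thus $G_t$ is a probability measure with mean $t$ for $|t|\le t_n$. The score of $\varphi*G_t$ is $\{\varphi*(\rho G)\}/(\varphi*G_t)$. By Lemma \ref{l:score}, it satisfies \eqref{score} uniformly in $t$.

\paragraph{The target.} By \eqref{conc}, applied given $\tau$, we have $\|M_y-M_{\zeta_0}\|_*\le C(t_n+\sqrt{\log n/n})$ with probability $1-O(n^{-2})$. Put
\[
a^{(n)}(x)=2[\nabla^2M_{\zeta_0}(\theta_{\zeta_0})]^{-1}\nabla y^s(x,\theta_{\zeta_0}),
\]
which tends uniformly to $a(x)$. By \eqref{n1}, $\hat\theta-\theta_{\zeta_0}$ equals $n^{-1}\sum_ia^{(n)}(x_i)(\xi_i+e_i)$ up to a negligible term. Given $\tau$, this sum has variance $O(1/n)$. Hence
\begin{equation}\label{target}
\hat\theta=\theta_{\zeta_0}+B_n\tau+\text{negligible},\qquad B_n=\frac1n\sum_ia^{(n)}(x_i)b_n(x_i)^T,
\end{equation}
and $\tr B_n\to A$.

\paragraph{The information.} Define a measure on $[-1,1]$ by
\[
m_n(B)=\frac1r\,\E\sum_i\delta_i\,1\{[y_i-\zeta_0(x_i)]/T\in B\},
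\]
where the expectation includes the prior. The budget constraint makes its total mass at most one.

Given $\tau$, the responses are independent. Suppose that the $S_i$ are centered functions of $y_i-\zeta_0(x_i)$ that satisfy \eqref{score} uniformly for some polynomial $P$. Summing \eqref{info} over $i$ and averaging over $\tau$ gives
\begin{equation}\label{sum}
\sum_i\E\bar S_i^2\le rT^2\Bigl\{\int P^2dm_n+o(1)\Bigr\}.
\end{equation}
Indeed, residuals outside $[-T,T]$ contribute $o(r)$, and the second term of \eqref{info} contributes $O(r)$.

By \eqref{lr}, the score of the record for $\tau$ is $\sum_ib_n(x_i)\bar S_i$, where $S_i$ is the score constructed above. Its terms are uncorrelated, so the averaged trace of the Fisher information is bounded by \eqref{sum}. The prior information is $C/t_n^2=o(rT^2)$.

Let $\Lambda$ be the gradient in $\tau$ of the log joint density of $(\tau,\cF)$. Projecting onto $\Theta$, we may assume that $\check\theta$ is bounded. Integration by parts gives $\E[(\check\theta-\theta_{\zeta_0}-B_n\tau)^T\Lambda]=\tr B_n$. The Cauchy--Schwarz inequality then gives the van Trees bound
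\begin{equation}\label{vt}
rT^2\,\E\|\check\theta-\theta_{\zeta_0}-B_n\tau\|^2\ge\frac{K^2(\tr B_n)^2}{\int\Ch_K^2\,dm_n+o(1)} .
\end{equation}
Since $|\Ch_K|\le1$ on $[-1,1]$ and $T/\ell\to1$, the theorem follows from \eqref{target}. \qed

\paragraph{Proof of Remark \ref{rem}.} Take $t_n=\log n/\sqrt r$, let $G_t$ give mass $(1\pm t/\epsilon)/2$ to $\pm\epsilon$, and use \eqref{bump}. The score is bounded by $1/(\epsilon-t_n)$. By \eqref{info}, the trace of the information is at most $2r/(\epsilon-t_n)^2$. The prior information is $o(r)$ and \eqref{target} still holds, so the van Trees bound gives the claim. \qed

\subsection{Proof of Theorem \ref{th:up}}

\paragraph{The pilot.} By (H.2), every cube in $\Omega$ whose volume is at least a large constant times $1/n$ contains a number of design points comparable to $n$ times its volume. Let
\[
M^0(\theta)=\frac1{r_0}\sum_{i\in S_0}[y^s(x_i,\theta)^2-2y_iy^s(x_i,\theta)],\qquad u_i=\zeta(x_i)-\tilde\zeta(x_i).
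\]
With probability $1-O(n^{-2})$,
\begin{equation}\label{good}
|S_0|\le2r_0,\qquad\|M^0-M_\zeta\|_*\le\frac{C\log n}{\sqrt{r_0}},\qquad\max_i|u_i|\le n^{-\gamma}.
\end{equation}
The first bound is a binomial tail bound. For the second, condition on responses with $\max_i|y_i|\le C\sqrt{\log n}$, apply Bernstein's inequality to $M^0-M_y$ and its derivatives on an $n^{-2}$-net, and use \eqref{conc}. For the third, every coarse cube contains at least a constant times $r_0^{1/2}$ pilot points with the required probability. The Gaussian tail bound and H\"older continuity then give
\[
\max_i|u_i|\le C\bigl\{r_0^{-1/4}\sqrt{\log n}+r_0^{-\min(\nu,1)/(2d)}\bigr\}\le n^{-\gamma}.
\]

Failure of \eqref{good} adds $O(n^{-2})$ to the risk and $O(n^{-1})$ to the expected subsample size. We therefore condition on a pilot satisfying \eqref{good}. For $i\notin S_0$ we have $v_i=u_i+e_i$, and these errors remain independent and standard normal. Lemma \ref{l:pert} shows that the $a_i$ are bounded and $A_n\to A$. By \eqref{n2},
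\begin{equation}\label{lin}
\theta_\zeta=\tilde\theta_0+\frac1n\sum_{i=1}^na_i[\tilde\zeta(x_i)-y^s(x_i,\tilde\theta_0)]+\frac1n\sum_{i\in\cA}a_iu_i+O\Bigl(\frac{\log^2n}{r_0}+\frac{r_0k}{n}\Bigr).
\end{equation}
The last part of the remainder accounts for the indices outside $\cA$. The remainder is negligible because $\alpha/2<\alpha_0<1/2$ and $\beta<(1-\alpha)/2$.

\paragraph{Local projections.} A polynomial of degree less than $\nu$ attains at least half its maximum modulus on $Q$ throughout some subcube of fixed relative size. That subcube contains a fixed proportion of the design points of $Q$. Consequently, these polynomials have a uniformly bounded basis $\{f_\lambda\}$ that is orthonormal for the empirical average $\langle\cdot,\cdot\rangle_Q$ over $Q$. In particular, $\Pi_Q$ is uniformly bounded in the maximum norm.

Put $w=(k/n)^{1/d}$, and let $\zeta_i^\perp=(\zeta-\Pi_Q\zeta)_i$ for $i\in Q$. The function $\tilde\zeta$ is constant on $Q$. Together with Taylor's theorem, this gives
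\begin{equation}\label{perp}
(u-\Pi_Qu)_i=\zeta_i^\perp,\qquad|\zeta_i^\perp|\le Cw^\nu .
\end{equation}

\begin{lem}\label{l:core}
Condition on a pilot satisfying \eqref{good}. Run Step 2 with any fixed odd $K\le L-2$, on any union $\cA$ of fine cubes without pilot points. The expected number of observations it retains is at most $r[1-\{3+o(1)\}/\log n]$, and
\begin{equation}\label{core}
\Bigl(\E\Bigl\|U_1-U_2-\frac1n\sum_{i\in\cA}a_iu_i\Bigr\|^2\Bigr)^{1/2}\le\frac{KA+o(1)}{\ell\sqrt r}+\frac{C\ell^L}{n}\sum_{i\in\cA}|\zeta_i^\perp|^{K+2}.
\end{equation}
\end{lem}

\begin{proof}
\emph{The weights.} Since $\ell^{-j}\E[\He_j(e)\mid e\in I_l]\to z_l^j$, the system \eqref{system}, rescaled for the unknowns $\ell\omega_l$, tends to a nonsingular Vandermonde system. Thus $\ell\omega_l\to\omega_l^0$, where $\sum_l\omega_l^0P(z_l)=P'(0)$ for every odd $P$ of degree at most $K$. Lagrange interpolation of $P(z)/z$ in the variable $z^2$ gives
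\[
\omega_l^0=\frac1{z_l}\prod_{m\ne l}\frac{z_m^2}{z_m^2-z_l^2}.
\]
These numbers alternate in sign, and so do $\Ch_K(z_l)=(-1)^l$. Hence $\sum_l|\omega_l^0|=|\Ch_K'(0)|=K$. The windows and their reflections are disjoint, so
\begin{equation}\label{l1}
\|\chi\|_1=\sum_l|\omega_l|=\{K+o(1)\}/\ell .
\end{equation}

\emph{The budget.} Each window has probability at least
\[
\varphi(\ell-1)=(2\pi)^{-1/2}\exp(\ell-1/2)\,r/n.
\]
Therefore $\pi_i\le C\exp(-\ell)<1$, and no truncation occurs. Since $\chi$ vanishes outside $[-\ell,\ell]$, we have $\E|\chi(u_i+e)|\le\exp(\ell n^{-\gamma})\|\chi\|_1$. Selection (a) thus retains at most $r_1\exp(\ell n^{-\gamma})$ observations on average. Selection (b) retains at most $np=r/\log n$. This proves the first assertion.

\emph{The bias.} The function $\chi$ is odd and satisfies \eqref{system}. Hence $\E[\chi(e)\He_j(e)]=1\{j=1\}$ for $0\le j\le K+1$. For $|u|\le n^{-\gamma}$, Taylor's theorem gives
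\[
\E\chi(u+e)=\E[\chi(e)\exp(ue-u^2/2)]=u+R(u)+O\{(\ell n^{-\gamma})^{L+1}\}.
\]
The remainder is $O(1/n)$, and the coefficients of $R$ are $O(\ell^L)$. By unbiasedness of $\widehat D_Q$ and the identity in \eqref{perp},
\[
\E(U_1-U_2)=\frac1n\sum_{i\in\cA}a_i[u_i+R(\zeta_i^\perp)]+O(1/n).
\]
This accounts for the second term of \eqref{core}.

\emph{The variance of $U_1$.} Its terms are independent, and each nonzero term has norm $A_n\|\chi\|_1/r_1$. By \eqref{l1},
\[
\E\|U_1-\E U_1\|^2\le\frac{A_n^2\|\chi\|_1^2}{r_1^2}\,r_1\exp(\ell n^{-\gamma})=\frac{K^2A^2+o(1)}{r\ell^2}.
\]

\emph{The variance of $U_2$.} For any polynomial $D$, the Hermite addition formula gives
\[
\widehat D(u+e)=\sum_{\mathbf j}\frac{\partial^{\mathbf j}D(u)}{\mathbf j!}\prod_i\He_{j_i}(e_i),
\]
where $\mathbf j$ ranges over multi-indices. Let $Z$ have independent standard complex normal coordinates, so that $\E Z_i^m\bar Z_i^{\,l}=m!\,1\{m=l\}$. By orthogonality,
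\begin{equation}\label{wick}
\E\|\widehat D(u+e)\|^2=\sum_{\mathbf j}\frac{\|\partial^{\mathbf j}D(u)\|^2}{\mathbf j!}=\E\|D(u+Z)\|^2 .
\end{equation}

Substitute $(\Pi_Qu)_i=\sum_\lambda f_\lambda(x_i)\langle f_\lambda,u\rangle_Q$ in $D_Q$ and expand. The terms without a factor $\Pi_Qu$ cancel. What remains is a combination, with coefficients $O(\ell^L)$, of boundedly many products
\[
\langle f_{\lambda_1},u\rangle_Q\cdots\langle f_{\lambda_l},u\rangle_Q\sum_{i\in Q}a_i'u_i^m,\qquad l\ge1,\quad 3\le l+m\le L,
\]
where the $a_i'$ are bounded. Evaluate such a product at $u+Z$, and recall that $|u_i|\le n^{-\gamma}\le k^{-1/2}$. In every fixed moment norm, each inner product is $O(k^{-1/2})$. If $m\ge1$, the last sum is $O(k^{1/2})$ in these norms, since its terms are independent with bounded moments and means $a_i'u_i^m=O(k^{-1/2})$. If $m=0$, the last sum is $O(k)$ and $l\ge3$.

In both cases, H\"older's inequality bounds the second moment of the product by a constant. Thus $\E\|\widehat D_Q(v)\|^2\le C\ell^{2L}$. There are $O(n/k)$ independent cubes, so
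\[
\E\|U_2-\E U_2\|^2\le\frac{C\ell^{2L}}{npk}=\frac{C\ell^{2L}\log n}{rk}=o\Bigl(\frac1{r\ell^2}\Bigr).
\]
The triangle inequality proves \eqref{core}; independence of $U_1$ and $U_2$ is not needed.
\end{proof}

By \eqref{perp} and \eqref{beta}, the last term of \eqref{core} is $O(\ell^Lw^{(K+2)\nu})$, which is negligible. Combine \eqref{core} with \eqref{lin}, and recall that $\hat\theta-\theta_\zeta$ is negligible. Projection onto $\Theta$ does not increase the distance to $\hat\theta$. Hence $\limsup_n\cR_n(\breve\theta,\nu)\le K^2A^2$. The total expected size is at most $r$ because $r_0=o(r/\log n)$. Theorem \ref{th:low} supplies the reverse inequality. \qed

\subsection{Proof of Theorem \ref{th:ad}}

Write $K=K(\nu)$ and $K'=K(\nu')$, so that $K\le K'$.

\paragraph{Part (i).} Use the tuning constants for $\nu'$, but let $\Pi_Q$ project onto polynomials of degree less than $\nu$. Then \eqref{good}, \eqref{lin} and Lemma \ref{l:core} hold on both classes. We have $|\zeta_i^\perp|\le Cw^{\nu'}$ on both classes, and $|\zeta_i^\perp|\le Cw^\nu$ on $\cZ_n(\nu)$. Put
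\[
\vartheta_n=k\{w^{(K+1)\nu}+r^{-1/2}\}.
\]
By hypothesis, we can decrease $\beta$ so that, for some $c>0$,
\begin{equation}\label{thr}
w^{\nu'}\vartheta_n=O(n^{-c}r^{-1/2}).
\end{equation}

Insert a test after Step 1. Retain each fine cube in $\cA$ independently with probability $p$, and compute
\[
V^*=\frac1{np}\sum_{Q\text{ tested}}\widehat V_Q(v),\qquad V_Q(u)=\sum_{i\in Q}(u-\Pi_Qu)_i^{K+1}.
\]
Put $K^*=K$ if $V^*\le2\vartheta_n$, and $K^*=K'$ otherwise. Run Step 2 with $K^*$ on the untested part of $\cA$. For the tested indices, add $n^{-1}\sum a_iv_i$ to the estimator before projecting. Its error as an estimator of $n^{-1}\sum a_iu_i$ has mean square $O(1/n)$. The test retains at most $r/\log n$ observations on average, so the budget is respected.

Given a pilot satisfying \eqref{good}, $V^*$ is unbiased for
\[
V=\frac1n\sum_{i\in\cA}|\zeta_i^\perp|^{K+1},
\]
because $K+1$ is even. Each coordinate of $(I-\Pi_Q)(u+Z)$ has bounded moments. Thus \eqref{wick} gives $\E\widehat V_Q(v)^2\le Ck^2$, and
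\[
\mathrm{Var}(V^*)\le Ck\log n/r=o(\vartheta_n^2).
\]
Apply Lemma \ref{l:core} conditionally on the test as well. This is allowed because the untested errors are independent of it.

If $V^*>2\vartheta_n$, the last term of \eqref{core} is $O(\ell^Lw^{(K'+2)\nu'})$, which is negligible. If $V^*\le2\vartheta_n$, it is at most $C\ell^Lw^{\nu'}V$. Using Chebyshev's inequality when $V>4\vartheta_n$, we obtain
\[
V^2\,\Prb(V^*\le2\vartheta_n)\le\max\{16\vartheta_n^2,\ 4\mathrm{Var}(V^*)\}=16\vartheta_n^2 .
\]
By \eqref{thr}, this contribution is negligible too.

The normalized mean squared error is therefore at most $A^2\E(K^*)^2+o(1)$. On $\cZ_n(\nu')$, use $K^*\le K'$. On $\cZ_n(\nu)$ we have $V\le Cw^{(K+1)\nu}\le\vartheta_n$, so $\Prb(K^*=K)\to1$ uniformly. With Theorem \ref{th:low}, this proves (i).

\paragraph{Part (ii).} Here $K\nu<\alpha d/2$, so the prior in the proof of Theorem \ref{th:low} uses $G_t=(1+t\rho)G$. Denote the resulting joint law by $\Prb_0$. For a procedure that is asymptotically minimax at $\nu$, \eqref{target} and \eqref{vt} force $\int\Ch_K^2dm_n\to1$. Since $m_n$ has mass at most one, $\int(1-\Ch_K^2)\,dm_n\to0$. In other words, under this prior the retained residuals must concentrate at the Chebyshev extrema.

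Define
\[
W(z)=z(1-z^2)\Ch_K'(z)/\Ch_K'(0).
\]
This polynomial is odd, has degree $K+2$, and satisfies $W'(0)=1$. The identity $(1-z^2)(\Ch_K')^2=K^2(1-\Ch_K^2)$ gives $W^2\le1-\Ch_K^2$ on $[-1,1]$. Hence
\begin{equation}\label{W}
\int W^2dm_n\to0 .
\end{equation}
We now construct a perturbation in the rougher class whose score follows $W$.

Put $h'=c_3\epsilon_nn^{-\nu'/d}$, taking $c_3$ small enough for both classes. Let $\Gamma_0$ be the positive atom of mass $|\mu_{K+2}(W)|(h')^{-K-2}$ at $h'\,\mathrm{sign}\,\mu_{K+2}(W)$. Its moment of order $K+2$ is $\mu_{K+2}(W)$. Correct the lower moments by setting $\Gamma=\Gamma_0+\rho'G$, where
\[
\rho'(\xi)=\sum_{j=0}^{K+1}\Bigl\{\mu_j(W)-\int z^jd\Gamma_0(z)\Bigr\}h^{-j}q_{j,K+1}(\xi/h).
\]
Since $h<h'$ and $h'T\to0$, we have $\sup|\rho'|\le C/\{h'(hT)^{K+1}\}$. The moments of $\Gamma$ equal $\mu_j(W)$ for $j\le K+1$. Its moment of order $K+2$ is $\mu_{K+2}(W)+O(h/h')$, and $\int|\xi|^{K+3}d|\Gamma|=O(h')$. By Lemma \ref{l:score}, the centered functions
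\[
S'=(\varphi*\Gamma)/(\varphi*G_t)
\]
satisfy \eqref{score} with $P=W$, uniformly for $|t|\le t_n$.

Fix $H>0$ and put $t'=H/(T\sqrt r)$. The hypothesis of (ii) gives
\[
t'\sup|\rho'|\le CH(\epsilon_nT)^{-K-2}\,n^{\{(K+1)\nu+\nu'\}/d-\alpha/2}\to0 .
\]
Thus $G_t+t'\Gamma$ is a probability measure on $[-h',h']$. It has mean $t+t'$ and is at least $G_t/2$.

Since $a$ is continuous and not identically zero, some coordinate of $a$ has constant sign and is bounded away from zero on a fixed cube $\Omega_0\subset\Omega$. Define $\Prb_1$ by replacing $G_t$ with $G_t+t'\Gamma$ at the design points in $\Omega_0$. The processes \eqref{bump} now belong to $\cZ_n(\nu')$. The argument for \eqref{target} shows that, under $\Prb_1$,
\begin{equation}\label{shift}
\hat\theta=\theta_{\zeta_0}+B_n\tau+d_n+\text{negligible},\qquad d_n=\frac{t'}n\sum_{x_i\in\Omega_0}a^{(n)}(x_i).
\end{equation}
Here $\|d_n\|\ge c_4t'$, with $c_4>0$ independent of $H$.

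For the changed observations, the likelihood ratio given $\tau$ is $1+t'S_i'\ge1/2$. Use \eqref{lr} and the inequality $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. By \eqref{sum} and \eqref{W}, the Kullback--Leibler divergence of the law of $(\tau,\cF)$ under $\Prb_0$ from its law under $\Prb_1$ is at most
\[
(t')^2\sum_{x_i\in\Omega_0}\E_0(\bar S_i')^2\le H^2\Bigl\{\int W^2dm_n+o(1)\Bigr\}\to0 .
\]

By minimaxity at $\nu$, \eqref{target} and Markov's inequality, the event
\[
\|\check\theta-\theta_{\zeta_0}-B_n\tau\|\le2KA/(T\sqrt r)
\]
has probability at least $3/4-o(1)$ under $\Prb_0$. By Pinsker's inequality, the same holds under $\Prb_1$. Now \eqref{shift} gives, whenever $c_4H>2KA$,
\[
\liminf_{n\to\infty}\cR_n(\check\theta,\nu')\ge\tfrac34(c_4H-2KA)^2 .
\]
Since $H$ is arbitrary, (ii) follows. \qed

\end{document}
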